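\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{mydef}{\bf Definition}
\newtheorem{mythm}{\bf Theorem}
\newtheorem{myprob}{\bf Problem}
\newtheorem{mylem}{\bf Lemma}
\newtheorem{mypro}{\bf Proposition}
\newtheorem{mycor}{\bf Corollary}
\newtheorem{myexm}{\bf Example}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\rk}{\mathrm{rk}}

\title{\LARGE\bf On the Cost of Closing Strict Inequalities\\
in Max-Plus Backward Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward reachability analysis of max-plus linear systems leads to sets defined by both strict and non-strict tropical inequalities, and a recent method replaces such a set by its topological closure. This closure need not be obtained by making every inequality non-strict. We ask how many inequalities it requires. For $p$ inequalities in fixed dimension $n\ge2$, at most $k$ of them strict ($1\le k\le p$), we prove that the worst-case number is $\Theta(p+p^{\lfloor n/2\rfloor-1}k^{\,n\bmod 2})$, and we describe the missing inequalities explicitly. When the dimension grows, one strict inequality can force exponentially many. Auxiliary variables remove this growth: the closure of a nonempty set has an exact description with $\min(k,n)$ additional copies of the variables, which is fully explicit for integer data. If the target and the control set are conjunctions of inequalities, the closure of the $N$-step backward reachable set is the projection of a tropical polyhedron with a number of variables and inequalities linear in $N$. We also give an exact polynomial-time test for the extremal points of the closure.
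\end{abstract}

\section{Introduction}
Max-plus linear systems (MPLS) describe the timing of events that must wait for one another, as in production lines and railway networks \cite{BCOQ}. Their specifications often contain strict inequalities, since missing a deadline is the negation of a closed condition. The states from which such a specification can be met then form a set that need not be closed.

Reachable sets of MPLS can be computed as unions of difference-bound matrices (DBMs) \cite{ADA}, or by means of tropical polyhedra, whose generators are given by the double description method \cite{AGG}. Li, Li and Yin \cite{LLY} extended the second approach to targets containing complements of tropical half-spaces. They approximate the backward reachable set by its closure, compute generators of that closure, and give a partial test for discarding redundant generators. The sequel \cite{LY} treats closed targets under disturbances.

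For a nonempty ordinary polyhedron, closing costs nothing: one replaces $<$ by $\le$. Allamigeon et al.\ \cite[Remark~7]{AFGKL} showed that this rule fails tropically, and observed that the closure seems harder to compute. To our knowledge, the inequalities that have to be added have been neither described nor counted. The theory of external representations \cite{GK,AK} starts from a closed polyhedron. Passing through generators and then through the polar cone \cite{AGKpolar} means applying a McMullen-type bound \cite{AGKnumber} twice, which leads to an exponent quadratic in the dimension.

In this paper, we determine the cost of closing. Consider $p$ tropical affine inequalities in $n$ variables, at most $k$ of them strict, with $1\le k\le p$ and a nonempty solution set.
\begin{enumerate}
\item For fixed $n\ge2$, the worst-case number of half-spaces needed for the closure is
\[
\Theta\big(p+p^{\lfloor n/2\rfloor-1}k^{\,n\bmod 2}\big)
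\]
(Theorem~\ref{thm:count}). The order is $p$ for $n\le4$, and it is $kp,\ p^2,\ kp^2,\ p^3$ for $n=5,6,7,8$.
\item For unbounded $n$ and a single strict inequality, the number can be exponential. For rational data, it is coNP-complete to decide whether replacing $<$ by $\le$ gives the closure (Corollary~\ref{cor:hard}).
\item The closure is nevertheless the projection of a tropical polyhedron with $O(\min(k,n)(p+n))$ inequalities (Theorem~\ref{thm:lift}). For reachability with conjunctive target and control constraints, the number of copies of the variables is independent of the horizon (Theorem~\ref{thm:reach}).
\item Membership and extremality in the closure can be decided in polynomial time from the original inequalities (Theorems~\ref{thm:loops} and~\ref{thm:ext}). This covers the case left to exhaustive checking in \cite[Section~VII]{LLY}.
\end{enumerate}

Several of our tools have unweighted ancestors. The added inequalities are weighted analogues of the loop formulas of logic programming \cite{LZ}, whose exponential growth is studied in \cite{LR}. The local test in Section~\ref{sec:loops} is a peeling procedure of the kind used for AND/OR precedence constraints \cite{MSS}, temporal constraints \cite{BK} and antimatroids \cite{YHM}. Recognizing the Horn formulas that define antimatroids, a Boolean counterpart of the decision problem in item~2, is coNP-complete \cite{Bich}. Our copies of the variables are inspired by rank constructions \cite{KV} and by the digitization of clocks \cite{HMP}. What is new is the global treatment of real coefficients: the domination argument that gives the exponent, the matching construction, and a single lifted system valid at all points.

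Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:problem} states the problem, and Section~\ref{sec:ideas} outlines the method. Sections~\ref{sec:loops} and~\ref{sec:count} describe and count the missing half-spaces. Section~\ref{sec:reach} constructs the lifted description and applies it to reachability. Section~\ref{sec:ext} gives the extremality test, and Section~\ref{sec:concl} concludes.

\section{Preliminary}\label{sec:prelim}
\subsection{Max-Plus Algebra and Tropical Polyhedra}
Let $\D=\mathbb{R}\cup\{\varepsilon\}$, where $\varepsilon=-\infty$, with $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. Its topology is given by the metric $|e^a-e^b|$. For vectors, $\preceq$ is the coordinatewise order, $\lambda\cdot x$ adds $\lambda$ to each coordinate, $(a|x)=\max_i(a_i+x_i)$, and $\Supp(x)=\{i\mid x_i\neq\varepsilon\}$. An empty maximum is $\varepsilon$, and $[p]=\{1,\dots,p\}$.

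Put $\Omega=\{0,1,\dots,n\}$ and identify $\D^n$ with $\{x\in\D^\Omega\mid x_0=0\}$. An affine half-space of $\D^n$ is then given by one inequality $(a|x)\le(b|x)$ with $a,b\in\D^\Omega$. A tropical polyhedron is a finite intersection of affine half-spaces, and a list of these is an $\mathcal{M}$-form of it. We use the fact that a coordinate projection of a tropical polyhedron is a tropical polyhedron, and is therefore closed \cite{GK,AFGKL}.

\subsection{Systems with Strict Inequalities}
A \emph{mixed system} consists of rows
\begin{equation}\label{eq:system}
(a_r|x)\sim_r(b_r|x),\qquad r\in[p],
\end{equation}
where $\sim_r$ is $<$ (a \emph{strict} row) or $\le$ (a \emph{weak} row). We write $F$ for its solution set in $\D^\Omega$ and $P=F\cap\D^n$. Making all rows weak gives the \emph{relaxations} $F^{\le}$ and $P^{\le}$. The sets $F$, $\overline F$ and $F^\le$ are stable under $\oplus$ and under $x\mapsto\lambda\cdot x$ for real $\lambda$. Rescaling a convergent sequence shows that
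\begin{equation}\label{eq:section}
\overline P=\overline F\cap\D^n .
\end{equation}

\begin{mylem}\label{lem:near}
Suppose that $F\ne\emptyset$. Let $w$ satisfy the weak rows, and suppose that $(a_r|w)<(b_r|w)$ or $(a_r|w)=\varepsilon$ for each strict row. Then $w\in\overline F$.
\end{mylem}
\begin{proof}
Take $f\in F$ and $\lambda\in\mathbb R$. The point $w\oplus\lambda\cdot f$ satisfies the weak rows. For a strict row, $(b_r|w\oplus\lambda\cdot f)$ is finite and exceeds both $(a_r|w)$ and $\lambda+(a_r|f)$. Thus $w\oplus\lambda\cdot f\in F$, and we let $\lambda\to-\infty$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}
Consider the MPLS
\begin{equation}\label{eq:mpls}
x(t)=A\otimes x(t-1)\oplus B\otimes u(t),\qquad u(t)\in\mathcal U,
\end{equation}
with $A\in\D^{n\times n}$, $B\in\D^{n\times m}$ and $\mathcal U\subseteq\D^m$. For a target $E\subseteq\D^n$, let $\Upsilon^N(E)$ be the set of initial states from which some admissible control sequence gives $x(N)\in E$.

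We assume that $E$ and $\mathcal U$ are each defined by a mixed system. Then $\Upsilon^N(E)$ is the projection of the solution set of a mixed system. The Boolean combinations of half-spaces allowed in \cite{LLY} lead to finite unions of such sets. Our results apply to each member of the union, and we do not bound the number of members.

\begin{myprob}
Let $H_n(p,k)$ be the least integer $H$ such that $\overline P$ is an intersection of at most $H$ affine half-spaces for every mixed system on $\D^n$ with at most $p$ rows, at most $k$ of them strict. Determine the order of $H_n(p,k)$. Decide also whether $\overline P$ and $\overline{\Upsilon^N(E)}$ have short descriptions with auxiliary variables.
\end{myprob}

Throughout, $1\le k\le p$. An empty $P$ needs only the half-space $0\le\varepsilon$.

\section{Basic Ideas}\label{sec:ideas}
The relaxation is too large when it lets a group of variables support one another in a circle.

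\begin{myexm}\label{ex:small}
Take $x_1\le x_2\oplus x_3$ and $x_2<x_1\oplus x_4$. The point $(0,0,-1,-1)$ lies in $P^\le$. Near it the rows read $x_1\le x_2<x_1$, so it is not in $\overline P$. The missing inequality is $x_1\oplus x_2\le x_3\oplus x_4$.
\end{myexm}

We first show that every point of $P^\le\setminus\overline P$ is explained by such a circle, which we call a loop. A loop may use as many as $n$ rows, so listing all loops would give an exponent near $n$. However, one loop can do the work of another as soon as its coefficients \emph{towards the variables outside the loop} are no larger. A row therefore matters only if it uses up one variable inside the loop and one outside. This halves the exponent, and keeping only minimal coefficient vectors saves one more factor.

For the lifted description, we let a chain of vectors rise from slightly below $x$ up to $x$. A strict row must find its support one level earlier in the chain, which excludes all loops at once.

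\section{Description of the Closure by Half-Spaces}\label{sec:loops}
\begin{mydef}
Let $\emptyset\neq L\subseteq\Omega$ and $\pi\in\mathbb R^L$. Let $\rho:L\to[p]$ satisfy $a_{\rho(i),i}\ne\varepsilon$ for all $i\in L$, and put
\[
s_{ij}=b_{\rho(i),j}-a_{\rho(i),i}\qquad(i\in L,\ j\in\Omega).
\]
The triple $(L,\rho,\pi)$ is a \emph{loop} if
\begin{enumerate}
\item $\pi_i=\max_{j\in L}(s_{ij}+\pi_j)$ for all $i\in L$;
\item in the digraph on $L$ with an arc $i\to j$ whenever $j$ attains this maximum, every cycle contains a node $i$ for which $\rho(i)$ is strict.
\end{enumerate}
Its \emph{loop inequality} is
\begin{equation}\label{eq:loop}
\max_{i\in L}(x_i-\pi_i)\le\max_{j\notin L}\Big(\max_{i\in L}(s_{ij}-\pi_i)+x_j\Big).
\end{equation}
The loop is \emph{anchored} at $x$ if $x_i=\pi_i$ on $L$ and $s_{ij}+x_j<x_i$ for all $i\in L$, $j\notin L$.
\end{mydef}

Cycles of length one are allowed. Each node has an outgoing arc, so every loop uses a strict row. A point violates the inequality of any loop anchored at it.

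We next define the local test. Fix $x\in F^\le$. A row is \emph{tight} if $(a_r|x)=(b_r|x)\ne\varepsilon$. In that case, $I_r$ and $J_r$ denote the sets of indices attaining $(a_r|x)$ and $(b_r|x)$, respectively. For $S,U\subseteq\Supp(x)$, let $\Phi_S(U)$ be the least set $Y\supseteq S$ such that
\begin{itemize}
\item $I_r\subseteq Y$ for every tight strict row with $J_r\subseteq U$;
\item $I_r\subseteq Y$ for every tight weak row with $J_r\subseteq Y$.
\end{itemize}
The map $\Phi_S$ is monotone. Hence the sets $U_0=\Supp(x)$, $U_{t+1}=\Phi_S(U_t)$ decrease to a fixed point, denoted by $U(x,S)$. Put $\rk_S(i)=\sup\{t\mid i\in U_t\}$, which is infinite exactly on $U(x,S)$. Nonempty sets $S$ will be needed only in Section~\ref{sec:ext}.

\begin{mylem}\label{lem:peel}
The following statements hold.
\begin{enumerate}
\item[(a)] A tight weak row satisfies $\min_{I_r}\rk_S\ge\min_{J_r}\rk_S$, and a tight strict row satisfies $\min_{I_r}\rk_S\ge1+\min_{J_r}\rk_S$.
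\item[(b)] The set $U=U(x,S)$ can be ordered so that each $i\in U\setminus S$ has a tight row $\rho(i)$ with $i\in I_{\rho(i)}$ and $J_{\rho(i)}\subseteq U$, and so that all of $J_{\rho(i)}$ precedes $i$ when $\rho(i)$ is weak.
\item[(c)] These objects can be computed in $O(kpn)$ operations.
\end{enumerate}
\end{mylem}
\begin{proof}
If $J_r\subseteq U_t$, then $I_r\subseteq U_t$ for a weak row and $I_r\subseteq U_{t+1}$ for a strict row. This proves (a). For (b), build $U=\Phi_S(U)$ from $S$ by applying the two rules, order the elements by insertion, and let $\rho(i)$ be the row that inserts $i$. Such forward chaining takes $O(pn)$ operations with one counter per row. Finally, $U_{t+1}$ depends only on the set of tight strict rows with $J_r\subseteq U_t$. This set decreases with $t$, so $k+2$ rounds suffice.
\end{proof}

\begin{mylem}\label{lem:perturb}
Suppose that $F\neq\emptyset$ and $x\in F^\le$. There is $\eta_0>0$ with the following property. If $d:\Supp(x)\to[0,\eta_0]$ satisfies $\min_{J_r}d\sim_r\min_{I_r}d$ for every tight row, then $x-d\in\overline F$.
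\end{mylem}
\begin{proof}
Choose $\eta_0$ below every positive difference between two finite terms of the same row, evaluated at $x$. In a tight row, the left side then drops by $\min_{I_r}d$ and the right side by $\min_{J_r}d$. A row with $(a_r|x)<(b_r|x)$ keeps this property. In any other row both sides remain $\varepsilon$. Lemma~\ref{lem:near} applies.
\end{proof}

\begin{mythm}\label{thm:loops}
Suppose that $F\ne\emptyset$. For $x\in F^\le$, the following are equivalent:
\begin{enumerate}
\item[(i)] $x\in\overline F$;
\item[(ii)] $x$ satisfies every loop inequality;
\item[(iii)] no loop is anchored at $x$;
\item[(iv)] $U(x,\emptyset)=\emptyset$.
\end{enumerate}
In particular, $O(kpn)$ operations suffice to decide whether a point lies in $\overline F$, and to find a separating half-space if it does not.
\end{mythm}
\begin{proof}
(i)$\Rightarrow$(ii). Since \eqref{eq:loop} is a closed condition, we may assume $x\in F$. Suppose that its left side $\mu$ exceeds its right side, and let $i\in L$ attain $\mu$. Row $\rho(i)$ gives
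\[
x_i\sim_{\rho(i)}\max_{j\in\Omega}(s_{ij}+x_j).
\]
For $j\notin L$ we have $s_{ij}+x_j<\pi_i+\mu=x_i$. For $j\in L$ we have
\[
s_{ij}+x_j\le s_{ij}+\pi_j+\mu\le\pi_i+\mu=x_i .
\]
So $\rho(i)$ is weak, and both inequalities are equalities for some $j\in L$. This means that $i\to j$ is an arc and that $j$ also attains $\mu$. Repeating the argument produces a cycle with weak rows only, a contradiction.

(ii)$\Rightarrow$(iii) was noted above.

(iii)$\Rightarrow$(iv). Suppose that $L=U(x,\emptyset)$ is nonempty. Take $\rho$ from Lemma~\ref{lem:peel}(b), and let $\pi$ be the restriction of $x$ to $L$. For $i\in L$ we have $x_i=\max_j(s_{ij}+x_j)$, and the maximum is attained exactly on $J_{\rho(i)}\subseteq L$. Arcs of weak rows lead to earlier elements, so every cycle uses a strict row. Thus $(L,\rho,\pi)$ is a loop anchored at $x$.

(iv)$\Rightarrow$(i). All ranks $\rk_\emptyset(i)$ are finite. By Lemma~\ref{lem:peel}(a), Lemma~\ref{lem:perturb} applies to $d=\eta\,\rk_\emptyset$ for all small $\eta>0$. Let $\eta\to0$.

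For the last assertion, a point outside $F^\le$ is separated by a relaxed row. A point of $F^\le\setminus\overline F$ is separated by the loop just constructed.
\end{proof}

\section{The Number of Half-Spaces}\label{sec:count}
\begin{mythm}\label{thm:count}
For every fixed $n\ge2$ and all $1\le k\le p$,
\[
H_n(p,k)=\Theta\big(p+p^{\lfloor n/2\rfloor-1}k^{\,n\bmod2}\big),
\]
with constants depending only on $n$.
\end{mythm}

We prove the two bounds separately. Put $h=\lfloor n/2\rfloor$.

\subsection{Upper Bound}
Given a loop and an index $j\notin L$, choose an \emph{owner} $o(j)\in L$ that attains $\max_{i\in L}(s_{ij}-\pi_i)$. The \emph{type} of the loop consists of $L$, the map $o$, and the set of $i\in L$ for which $\rho(i)$ is strict. The number of types depends only on $n$. The \emph{signature} of the loop is
\[
\sigma=(s_{o(j),j})_{j\notin L}.
\]
Within a type, $\sigma_j$ is determined by the row $\rho(o(j))$. In particular there are finitely many signatures.

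The next lemma is the key step. It makes no assumption on the vectors $\pi$ of the two loops.

\begin{mylem}\label{lem:dom}
Let two loops of the same type have signatures $\sigma\preceq\sigma'$. Every point at which the second loop is anchored violates the inequality of the first.
\end{mylem}
\begin{proof}
Let $x$ be such a point, and let $\pi$ belong to the first loop. The point $x$ is finite on $L$, and $\sigma_j+x_j\le\sigma'_j+x_j<x_{o(j)}$ for $j\notin L$. The $j$th term on the right of \eqref{eq:loop} is therefore
\[
\sigma_j-\pi_{o(j)}+x_j<x_{o(j)}-\pi_{o(j)}\le\max_{i\in L}(x_i-\pi_i).
\]
Thus every term on the right is smaller than the finite left side.
\end{proof}

Assume $P\ne\emptyset$. In each type, keep one loop for each signature that is minimal within that type. By Theorem~\ref{thm:loops}, Lemma~\ref{lem:dom} and \eqref{eq:section}, the relaxed rows and the inequalities of the kept loops form an $\mathcal M$-form of $\overline P$. It remains to bound the number $M$ of kept loops of a fixed type.

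Let $g$ be the number of distinct owners. Call an owner \emph{single} if it owns exactly one index. The signature is determined by the rows of the owners. Hence $M$ is at most a product with one factor per owner, equal to $k$ if its row is strict and to $p$ otherwise. The factor of one single owner may be omitted, because two minimal signatures that agree outside one coordinate are equal.

The owners lie in $L$ and the indices they own lie outside $L$. Therefore $2g\le n+1$, and $3g\le n+1$ if no owner is single. The following cases are exhaustive.
\begin{itemize}
\item If $g\le\max(1,h-1)$, then $M\le\max(p,p^{h-1})$.
\item Let $g=h\ge2$. If some owner is single, then $M\le p^{h-1}$. Otherwise $3h\le n+1\le 2h+2$, which forces $h=2$, $n=5$ and $|L|=2$. Both elements of $L$ are then owners and one has a strict row, so $M\le kp$.
\item Let $g=h+1$. Then $n=2h+1$, $|L|=h+1\ge2$, and all elements of $L$ are single owners. One of them has a strict row. Omitting the factor of another gives $M\le kp^{h-1}$.
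\end{itemize}
In every case $M\le\max(p,\,p^{h-1}k^{\,n\bmod2})$. Summing over the types proves the upper bound.

\subsection{Lower Bound}
Name the $n+1$ coordinates $x_0,\dots,x_h$, $z_0,\dots,z_{h-1}$ and, if $n$ is odd, $z_h$. Subscripts of $x$ are read modulo $h+1$. Given nonempty finite sets $C_0,\dots,C_h\subset\mathbb Z$, consider the rows
\begin{equation}\label{eq:stair}
x_i\sim(x_{i+1}+\xi)\oplus(z_i-\xi),\quad 0\le i\le h,\ \xi\in C_i,
\end{equation}
which are strict exactly when $i=h$. We call this row $(i,\xi)$. If $n$ is even, we require $|C_h|=1$ and omit the term in $z_h$. Let $Z$ be the number of tuples $c\in C_0\times\dots\times C_h$ with sum zero.

\begin{mypro}\label{pro:stair}
For the system \eqref{eq:stair}, the set $P$ is nonempty and every $\mathcal M$-form of $\overline P$ has at least $Z$ half-spaces. Moreover, $\overline P=P^\le$ if and only if $Z=0$.
\end{mypro}
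\begin{proof}
A point of $P$ is obtained by taking finite $x_i$ with $x_0=0$ and $x_h<\min C_h$, and then taking all $z_i$ large.

For a zero-sum tuple $c$, define $w^c=(x^c,z^c)$ by
\[
x^c_0=0,\quad x^c_{i+1}=x^c_i-c_i,\quad z^c_i=x^c_i+c_i-\tfrac12 .
\]
This is consistent around the cycle because $c$ has sum zero. At $w^c$, the right-hand terms of row $(i,\xi)$ equal
\[
x^c_i+(\xi-c_i)\quad\text{and}\quad x^c_i+(c_i-\xi)-\tfrac12 .
\]
So the row holds strictly if $\xi\ne c_i$. If $\xi=c_i$, it is tight and its right side is attained only by $x_{i+1}$. Hence $w^c\in P^\le$. Near $w^c$, the rows $(i,c_i)$ read $x_i\sim x_{i+1}+c_i$, and their sum is $0<0$. Thus $w^c\notin\overline P$.

We claim that a half-space containing $\overline P$ cannot exclude two distinct points $w^c$ and $w^{c'}$. The integer vector $x^c-x^{c'}$ is not constant. Choose a non-integer $\lambda$ strictly between its least and greatest entries, and put $w=w^c\oplus\lambda\cdot w^{c'}\in F^\le$. An inequality violated by $w^c$ and $w^{c'}$ is also violated by $w$ and by its rescaling with $x_0=0$. It therefore suffices to show that $w\in\overline F$.

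Going around the cycle, we find $i$ with
\[
x^c_i>\lambda+x^{c'}_i\quad\text{and}\quad x^c_{i+1}<\lambda+x^{c'}_{i+1}.
\]
In passing from $w^c$ to $w$, the coordinate $x_i$ is unchanged, $x_{i+1}$ increases strictly, and no coordinate decreases. Hence all rows $(i,\xi)$ hold strictly at $w$. Now lower each $x_j$ by $\eta d_j$, where $d_j=(i-j)\bmod(h+1)$. For small $\eta>0$, the rows $(i,\xi)$ still hold strictly. For $j\ne i$ we have $d_j=d_{j+1}+1$, so the left side of each row $(j,\xi)$ drops by more than its right side. The new point lies in $F$. This proves the claim, and with it the bound $Z$.

We have shown that $Z>0$ implies $\overline P\ne P^\le$. Conversely, if $\overline P\ne P^\le$, then a loop exists by Theorem~\ref{thm:loops}. It contains no $z_i$, since these never occur on a left side. Its digraph is thus the whole cycle $x_0\to x_1\to\dots\to x_0$. Summing the equations for $\pi$ gives a zero-sum tuple.
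\end{proof}

To finish the proof of Theorem~\ref{thm:count}, take integers $q,k'\ge1$ and set
\begin{equation}\label{eq:sets}
\begin{gathered}
C_1=\dots=C_{h-1}=[q],\qquad C_h=[k'],\\
C_0=\{-1,-2,\dots,-((h-1)q+k')\}.
\end{gathered}
\end{equation}
There are $2((h-1)q+k')$ rows, of which $k'$ are strict, and $Z=q^{h-1}k'$. For $p\ge2h$, choose $q=\lfloor p/(2h)\rfloor$. Choose $k'=\min(k,q)$ if $n$ is odd and $k'=1$ if $n$ is even. This gives $H_n(p,k)\ge c_n\,p^{h-1}k^{\,n\bmod2}$ for some $c_n>0$.

We also have $H_n(p,k)\ge p$, which covers $p<2h$ as well. Indeed, take the weak rows $0\le(x_1+\xi)\oplus(x_2-\xi)$ for $\xi\in[p]$. The $p$ points $(-\xi-\frac12,\xi-\frac12,0,\dots,0)$ are infeasible, while the maximum of any two of them is feasible. So no valid half-space excludes two of them. Theorem~\ref{thm:count} is proved.

\begin{mycor}\label{cor:hard}
Consider mixed systems with $P\ne\emptyset$ and exactly one strict row.
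\begin{enumerate}
\item[(a)] For every even $n\ge2$, there is such a system with $2n-2$ rows whose closure needs at least $2^{n/2-1}$ half-spaces.
\item[(b)] For rational coefficients written in binary and unbounded $n$, deciding whether $\overline P=P^\le$ is coNP-complete.
\end{enumerate}
\end{mycor}
\begin{proof}
For (a), take $q=2$ and $k'=1$ in \eqref{eq:sets}.

For (b), let $\alpha_0,\dots,\alpha_{h-1}$ and $T$ be an instance of Subset Sum. Take $n=2h$, $C_i=\{0,\alpha_i\}$ for $i<h$, and $C_h=\{-T\}$. By Proposition~\ref{pro:stair}, the instance has a solution exactly when $\overline P\ne P^\le$.

For membership in coNP, let $x\in P^\le\setminus\overline P$. Fix its support and the outcome of every comparison between two finite terms of the same row. These conditions form a feasible system of strict and weak difference constraints, which has a rational solution of polynomial bit length. That solution lies in $P^\le$ and has the same tight rows and sets $I_r,J_r$ as $x$. It is therefore a certificate that can be checked by Theorem~\ref{thm:loops}(iv).
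\end{proof}

\section{Reachability Analysis with Auxiliary Variables}\label{sec:reach}
\subsection{A Short Description of the Closure}
Associate with \eqref{eq:system} a bipartite digraph $G$ on the indices and the rows. It has an arc $i\to r$ of weight $-a_{ri}$ when $a_{ri}\ne\varepsilon$, and an arc $r\to j$ of weight $b_{rj}$ when $b_{rj}\ne\varepsilon$. Choose an integer $K\ge0$ and a real number $\delta>0$ such that
\begin{itemize}
\item every simple path with both ends in $\Omega$ contains at most $K$ strict rows;
\item every simple cycle of positive weight has weight at least $\delta$.
\end{itemize}
One can always take $K=\min(k,n)$. A suitable $\delta$ exists because $G$ is finite. If all finite coefficients are integers, one can take $\delta=1$.

\begin{mythm}\label{thm:lift}
Suppose that $F\ne\emptyset$. Then $x\in\overline F$ if and only if there are vectors in $\D^\Omega$ with
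\begin{equation}\label{eq:chain}
(-\delta)\cdot x=y^0\preceq y^1\preceq\dots\preceq y^K\preceq y^{K+1}=x
\end{equation}
such that, for $1\le t\le K+1$,
\begin{equation}\label{eq:levels}
\begin{aligned}
(a_r|y^t)&\le(b_r|y^t)&&\text{for weak rows},\\
(a_r|y^t)&\le(b_r|y^{t-1})&&\text{for strict rows}.
\end{aligned}
\end{equation}
Thus $\overline P$ is the projection of a tropical polyhedron with $K(n+1)$ auxiliary variables and $(K+1)(p+n+1)$ inequalities.
\end{mythm}
\begin{proof}
Suppose first that such a chain exists. Then $x\in F^\le$, since $y^K\preceq x$. Fix $0<\gamma\le\delta/(K+1)$, put $\eta=(K+1)\gamma$, and let $\tilde y^t=y^t\oplus(-\eta)\cdot x$. These vectors still satisfy \eqref{eq:levels}, with $\tilde y^0=(-\eta)\cdot x$ and $\tilde y^{K+1}=x$. Define
\begin{equation}\label{eq:w}
w=\bigoplus_{t=1}^{K+1}(-t\gamma)\cdot\tilde y^t=\bigoplus_{t=0}^{K}(-t\gamma)\cdot\tilde y^t .
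\end{equation}
The two expressions agree because the terms $t=0$ and $t=K+1$ coincide. The point $w$ satisfies the weak rows. For a strict row,
\begin{equation}\label{eq:margin}
(a_r|w)\le\max_{1\le t\le K+1}\big((b_r|\tilde y^{t-1})-t\gamma\big)=(b_r|w)-\gamma .
\end{equation}
Hence $w\in\overline F$ by Lemma~\ref{lem:near}. Moreover,
\begin{equation}\label{eq:dist}
(-(K+1)\gamma)\cdot x\preceq w\preceq(-\gamma)\cdot x .
\end{equation}
Letting $\gamma\to0$ gives $x\in\overline F$.

For the converse, the set of points admitting a chain is a projection of a tropical polyhedron, so it is closed. It therefore suffices to treat $x\in F$. For each row with $(b_r|x)\ne\varepsilon$, fix an index $j(r)$ attaining $(b_r|x)$. If $i\in\Supp(x)$ and $a_{ri}\ne\varepsilon$, call $i\to r\to j(r)$ a \emph{step}, with \emph{slack}
\[
\omega(i,r)=b_{r,j(r)}+x_{j(r)}-a_{ri}-x_i .
\]
The slack is nonnegative, and it is positive when $r$ is strict. Let $d_t(i)$ be the infimum of the total slack over all walks of steps that start at $i$ and contain at least $t$ strict steps. Thus $d_0=0$, and $d_t(i)=+\infty$ if there is no such walk. Put
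\[
y^t_i=x_i-\delta+\min(\delta,d_t(i))
\]
on $\Supp(x)$, and $y^t_i=\varepsilon$ elsewhere. These vectors increase with $t$, and $y^0=(-\delta)\cdot x$.

A walk with at least $K+1$ strict steps decomposes in $G$ into a simple path with the same ends and simple cycles. By the choice of $K$, one of the cycles contains a strict row. The total slack of this cycle is positive and telescopes to its weight, so it is at least $\delta$. Hence $d_{K+1}\ge\delta$ and $y^{K+1}=x$.

Finally, consider a step $i\to r\to j$. Let $t'=t$ if $r$ is weak and $t'=t-1$ if $r$ is strict. Then $d_t(i)\le\omega(i,r)+d_{t'}(j)$. Since $\omega(i,r)\ge0$, the same inequality holds after both values of $d$ are truncated at $\delta$. This says that $a_{ri}+y^t_i\le b_{rj}+y^{t'}_j$. Taking the maximum over $i$ proves \eqref{eq:levels}.
\end{proof}

\begin{remark}\label{rem:margin}
The proof also bounds the approximation error. Let $x\in\overline P$ have finite coordinates, and let $0<\gamma\le\delta/(K+1)$. Rescale the point \eqref{eq:w} so that $w_0=0$. By \eqref{eq:margin} and \eqref{eq:dist}, it lies in $P$, satisfies each strict row with margin $\gamma$, and differs from $x$ by at most $K\gamma$ in each coordinate. The factor $K$ is attained by the system $0<x_1<\dots<x_K$ at the origin.
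\end{remark}

\subsection{Backward Reachable Sets}
The growth found in Section~\ref{sec:count} can be caused by the dynamics alone.

\begin{myexm}
Take the system of Corollary~\ref{cor:hard}(a), which has $p=2n-2$ rows. Let $A$ be the $2p\times2p$ matrix with rows $a_1,b_1,\dots,a_p,b_p$, padded with columns of $\varepsilon$, and use no input. Let $E$ be the DBM given by $x_{2r-1}\sim_r x_{2r}$ for $r\in[p]$. It has one strict bound, and its closure is its relaxation. Yet $\Upsilon^1(E)=F\times\D^{2p-n-1}$. Its closure has $\overline P$ as a section, so it needs at least $2^{n/2-1}$ half-spaces.
\end{myexm}

For an autonomous system on $\D^n$ whose target has $p$ rows, at most $k$ of them strict, $H_n(p,k)$ half-spaces suffice at every horizon. This follows by substituting $A^{\otimes N}\otimes x$ into the rows. With inputs, the number of strict rows can grow with $N$, but the number of copies need not.

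\begin{mythm}\label{thm:reach}
Let $E$ and $\mathcal U$ be defined by mixed systems with $p_E$ and $p_U$ rows, of which $k_E$ and $k_U$ are strict. Put
\[
K=k_E+(p_E+2)k_U .
\]
For every $N$ with $\Upsilon^N(E)\ne\emptyset$, the set $\overline{\Upsilon^N(E)}$ is the projection of a tropical polyhedron with at most $(K+1)(n+Nm+1)$ variables and
\[
(K+1)(p_E+Np_U+n+Nm+1)
\]
inequalities. If all finite data are integers, this polyhedron is given by \eqref{eq:chain} and \eqref{eq:levels} with $\delta=1$, applied to the system \eqref{eq:PN} below.
\end{mythm}
\begin{proof}
Let $P_N$ consist of the tuples $(x,u(1),\dots,u(N))$ such that
\begin{equation}\label{eq:PN}
\begin{gathered}
u(1),\dots,u(N)\in\mathcal U,\\
A^{\otimes N}\otimes x\oplus\bigoplus_{t=1}^NA^{\otimes(N-t)}\otimes B\otimes u(t)\in E .
\end{gathered}
\end{equation}
This is a mixed system with $p_E+Np_U$ rows in $n+Nm$ variables. Its finite coefficients are integers when those of the data are.

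Take a simple path in its digraph, and delete the index $0$ and the target rows. At most $p_E+2$ segments remain. A control row involves only the index $0$ and one vector $u(t)$. Hence each segment contains rows from at most one time step, and so at most $k_U$ strict rows. The whole path thus has at most $K$ strict rows, and Theorem~\ref{thm:lift} describes $\overline{P_N}$ within the stated bounds.

As in \cite{LLY}, the projection of $\overline{P_N}$ onto $x$ equals $\overline{\Upsilon^N(E)}$. Indeed, it is closed, it contains $\Upsilon^N(E)$, and it lies in $\overline{\Upsilon^N(E)}$ by continuity.
\end{proof}

By Remark~\ref{rem:margin}, any finite solution of this description yields a nearby initial state and an admissible control sequence that reaches $E$ itself. The distance is at most $K\gamma$ for margin $\gamma\le\delta/(K+1)$, whatever the horizon.

\section{Improvement of the Extremality Test}\label{sec:ext}
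A vector $v\in\overline F$ is \emph{extremal} if $v=y\oplus y'$ with $y,y'\in\overline F$ implies $v\in\{y,y'\}$. The criterion of \cite{AGG} requires an $\mathcal M$-form, which can be exponentially large here. The criterion of \cite[Section~VII]{LLY} is only sufficient when the strict row is tight. The following one is exact and uses only the original rows.

\begin{mythm}\label{thm:ext}
A vector $v\in\overline F$ with nonempty support is extremal if and only if
\[
\bigcap_{j\in\Supp(v)}U(v,\{j\})\ne\emptyset .
\]
This can be decided in $O(kpn^2)$ operations.
\end{mythm}
\begin{proof}
Fix $j\in\Supp(v)$ and write $U^j=U(v,\{j\})$. We establish two facts.

\emph{First, for small $\eta>0$, lowering the coordinates of $v$ in $U^j$ by $\eta$ gives a point $v^j\in\overline F$.} By Theorem~\ref{thm:loops}, $\rk_\emptyset$ is finite. Take $\eta\le\eta_0/2$, with $\eta_0$ from Lemma~\ref{lem:perturb}. Take $\gamma>0$ so small that $\gamma$ times any finite rank is less than $\eta$. Put
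\[
d_i=\begin{cases}\eta+\gamma\,\rk_\emptyset(i),& i\in U^j,\\ \gamma\,\rk_{\{j\}}(i),& i\in\Supp(v)\setminus U^j.\end{cases}
\]
Consider a tight row. If $J_r\subseteq U^j$, then $I_r\subseteq U^j$, and Lemma~\ref{lem:peel}(a) with $S=\emptyset$ gives $\min_{J_r}d\sim_r\min_{I_r}d$. Otherwise $\min_{J_r}d=\gamma\min_{J_r}\rk_{\{j\}}<\eta$, and the same conclusion follows with $S=\{j\}$. Thus $v-d\in\overline F$, and we let $\gamma\to0$.

\emph{Second, every $y\in\overline F$ in some open neighborhood of $v$ satisfies}
\begin{equation}\label{eq:local}
y_i-v_i\le y_j-v_j\qquad(i\in U^j).
\end{equation}
Choose the neighborhood so that $y$ is finite on $\Supp(v)$ and $(b_r|y)$ is attained in $J_r$ for each tight row. By continuity we may assume $y\in F$. With $\Delta=y-v$, we then have $\Delta_i\sim_r\max_{J_r}\Delta$ for $i\in I_r$. Let $i$ be the first maximizer of $\Delta$ on $U^j$ in the order of Lemma~\ref{lem:peel}(b). If $i\ne j$, row $\rho(i)$ provides a larger value in $U^j$ when it is strict, and an earlier maximizer when it is weak. Both are impossible. So $i=j$, which proves \eqref{eq:local}.

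If the sets $U^j$ have no common element, then $v=\bigoplus_jv^j$. Each $v^j$ differs from $v$ because $j\in U^j$, so $v$ is not extremal. Conversely, let $i$ belong to every $U^j$, and let $v=y\oplus y'$ in $\overline F$ with, say, $y_i=v_i$. For small $\eta>0$, apply \eqref{eq:local} for every $j$ to the point $y\oplus(-\eta)\cdot v\preceq v$. This shows that the point equals $v$, and hence $y=v$. The cost follows from Lemma~\ref{lem:peel}(c).
\end{proof}

\section{Conclusion}\label{sec:concl}
We have determined, in every fixed dimension $n\ge2$, the worst-case order of the number of half-spaces in the closure of a mixed tropical system. It is linear up to dimension four and can be superlinear from dimension five on. From dimension six on, one strict inequality is enough to cause this. A chain of copies of the variables avoids the growth. For conjunctive target and control constraints, it describes the closed backward reachable set with a number of variables and inequalities linear in the horizon. Membership and extremality can be tested without constructing either description. We have not optimized the dependence on $n$ of the constants in Theorem~\ref{thm:count}, and we make no optimality claim for the size of the lifted description.

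\begin{thebibliography}{99}
\bibitem{BCOQ} F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, \emph{Synchronization and Linearity}. Wiley, 1992.
\bibitem{ADA} D.~Adzkiya, B.~De~Schutter, and A.~Abate, ``Computational techniques for reachability analysis of max-plus-linear systems,'' \emph{Automatica}, vol.~53, 2015.
\bibitem{AGG} X.~Allamigeon, S.~Gaubert, and \'E.~Goubault, ``Computing the vertices of tropical polyhedra using directed hypergraphs,'' \emph{Discrete Comput. Geom.}, vol.~49, 2013.
\bibitem{LLY} Y.~Li, S.~Li, and X.~Yin, ``On the computation and approximation of backward reachable sets for max-plus linear systems using polyhedras,'' arXiv:2601.10095, 2026.
\bibitem{LY} Y.~Li and X.~Yin, ``On the computation of backward reachable sets for max-plus linear systems with disturbances,'' arXiv:2603.27902, 2026.
\bibitem{AFGKL} X.~Allamigeon, U.~Fahrenberg, S.~Gaubert, R.~D. Katz, and A.~Legay, ``Tropical Fourier--Motzkin elimination, with an application to real-time verification,'' \emph{Int. J. Algebra Comput.}, vol.~24, 2014, arXiv:1308.2122.
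\bibitem{GK} S.~Gaubert and R.~D. Katz, ``Minimal half-spaces and external representation of tropical polyhedra,'' \emph{J. Algebraic Combin.}, vol.~33, 2011.
\bibitem{AK} X.~Allamigeon and R.~D. Katz, ``Minimal external representations of tropical polyhedra,'' \emph{J. Combin. Theory Ser. A}, vol.~120, 2013.
\bibitem{AGKpolar} X.~Allamigeon, S.~Gaubert, and R.~D. Katz, ``Tropical polar cones, hypergraph transversals, and mean payoff games,'' \emph{Linear Algebra Appl.}, vol.~435, 2011.
\bibitem{AGKnumber} X.~Allamigeon, S.~Gaubert, and R.~D. Katz, ``The number of extreme points of tropical polyhedra,'' \emph{J. Combin. Theory Ser. A}, vol.~118, 2011.
\bibitem{LZ} F.~Lin and Y.~Zhao, ``ASSAT: Computing answer sets of a logic program by SAT solvers,'' \emph{Artificial Intelligence}, vol.~157, 2004.
\bibitem{LR} V.~Lifschitz and A.~Razborov, ``Why are there so many loop formulas?'' \emph{ACM Trans. Comput. Logic}, vol.~7, 2006.
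\bibitem{MSS} R.~H. M\"ohring, M.~Skutella, and F.~Stork, ``Scheduling with AND/OR precedence constraints,'' \emph{SIAM J. Comput.}, vol.~33, 2004.
\bibitem{BK} M.~Bodirsky and J.~K\'ara, ``The complexity of temporal constraint satisfaction problems,'' \emph{J. ACM}, vol.~57, 2010.
\bibitem{YHM} H.~Yoshikawa, H.~Hirai, and K.~Makino, ``A representation of antimatroids by Horn rules and its application to educational systems,'' \emph{J. Math. Psych.}, vol.~77, 2017.
\bibitem{Bich} T.~Bichoupan, ``Complexity results for implication bases of convex geometries,'' arXiv:2211.08524, 2022.
\bibitem{KV} O.~Kupferman and M.~Y. Vardi, ``Weak alternating automata are not that weak,'' \emph{ACM Trans. Comput. Logic}, vol.~2, 2001.
\bibitem{HMP} T.~A. Henzinger, Z.~Manna, and A.~Pnueli, ``What good are digital clocks?'' in \emph{Proc. ICALP}, 1992.
\end{thebibliography}
\end{document}
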